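# Degenerate Activations in the Multiscale Single-Index Model: Sharp Recovery Thresholds from Sparse to Delocalized Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known recovery guarantees for the Multiscale Single-Index Model (MSIM) of depth $K$ and patch size $d$ require an activation of information exponent one and delocalized filters. We determine the cost of dropping these hypotheses. For a generic bounded smooth activation of information exponent $s\ge3$, filters spread over $k=d^\alpha$ coordinates, and noisy labels, the recovery threshold is
$$n_*=\min(k^2,d)^{K-1}\,\min(k,d^{1-1/s}).$$
A polynomial-time algorithm recovers every filter from $\widetilde O(n_*)$ samples. Below $n_*$, again up to logarithms, estimators of polylogarithmic degree can neither estimate a filter nor predict the target. For delocalized filters the threshold is $d^{K-1/s}$, so the exponent is not a half-integer and stays below $K$ however degenerate the activation is. Detection is already possible from about $d^{K-1/2}$ samples, and we therefore prove the lower bound directly for estimation.

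## 1 Introduction

For Gaussian single-index models, the sample size needed for efficient learning is governed by one integer, the generative exponent $k^\star$, through the rate $d^{\max(1,k^\star/2)}$ [DPLB24]. It is natural to ask what replaces this rule when single-index models are composed. The MSIM of Oymak and Soltanolkotabi [OS21] is a simple setting for this question. It is a convolutional network with $K$ layers, disjoint patches of size $d$, and one filter per layer.

Bruna [Bru26] describes the first Wiener chaos of the MSIM as a rank-one spike plus a hierarchy of Edgeworth corrections. He recovers the filters by tensor unfolding from $\widetilde O(d^{\lceil K/2\rceil})$ samples, and analyzes online SGD at sample size $\widetilde O(d^{K-1})$. Both results assume that the activation $\phi$ is *non-degenerate*, meaning $\mathbb E\phi'(G)\ne0$, and that the filters are *delocalized*. The remark closing Section 3 of that paper leaves open the case of higher information exponent, and the regime between delocalized and sparse filters.

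We answer the two questions jointly for information exponent $s\ge3$. With filters spread over $k$ coordinates, there are three regimes.

| Number of active coordinates | Recovery threshold $n_*$ |
|---|---|
| $k\le d^{1/2}$ | $k^{2K-1}$ |
| $d^{1/2}\le k\le d^{1-1/s}$ | $k\,d^{K-1}$ |
| $d^{1-1/s}\le k\le d$ | $d^{K-1/s}$ |

The last line shows that, for low-degree methods that tolerate label noise, neither rate of [Bru26] extends to degenerate activations. The loss is nevertheless far smaller than Gaussian universality suggests. The Gaussian proxy for the teacher–student correlation vanishes to order $s+s^2+\dots+s^K$ in the overlaps, whereas the true exponent is less than $K$.

The reason is that the Edgeworth corrections now carry the signal. A layer passes information upward through the weights $\theta_r(i)^2$. These sum to one, so the learner can pool over that layer without knowing its filter. Pooling all upper layers gives an estimate of $\theta_1$ with squared overlap $\epsilon\asymp n/d^K$. Contracting the $s$-th chaos with this estimate gives a spiked $d\times d$ matrix, with squared signal $\epsilon^{s-1}$ and squared noise $1/(\epsilon d)$. The two balance at $\epsilon=d^{-1/s}$. Most of our work goes into showing that no other low-degree use of the data does better.

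**Related Works.** The closest works are [OS21, Bru26] and the depth-two analysis of Dai and Bruna [DB26]. Their guarantees assume non-degeneracy, and [DB26] reports experiments in which SGD stalls without it. The squared filters that drive our algorithm appear in the first Edgeworth level of [Bru26], although we use none of that paper's theorems. The information exponent is from [BGJ21], and transforming labels to lower it is the idea behind the generative exponent. The lower bounds of [DPLB24], and their multi-index extensions [DLB25, LM26], go through detection.

The use of weak side information in Tensor PCA goes back to Montanari and Richard [MR14]. Entrywise thresholding and summation over modes are familiar from sparse tensor problems [CdO21, LZ22], where detection and recovery can also separate.

Our lower bound adapts the cumulant method of Schramm and Wein [SW22]; see [FS26] for its application to Tensor PCA. That method treats additive Gaussian and binary observations. We carry it over to i.i.d. samples through a Bhattacharyya-type variance bound, measuring degree samplewise as in [BBH+21]. The input specific to the MSIM is a layer-by-layer bound on the dependence between two teachers.

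**Notation.** We write $G\sim N(0,1)$, and $\mathrm{He}_j$ for the monic Hermite polynomials. The norm $\|g\|_{C^L}$ is the largest supremum norm of a derivative of $g$ of order $0,\dots,L$. Constants $c,C>0$ depend only on the fixed parameters $\phi,K,\alpha,\sigma$ below, and $d$ is always large. The symbol $\widetilde O$ hides powers of $\log d$.

## 2 Setup and Main Results

### 2.1 The Degenerate Multiscale Single-Index Model

Fix $K\ge2$, $s\ge3$, $\alpha\in(0,1]$ and $\sigma>0$, and put $k=\lfloor d^\alpha\rfloor$. The input $X\in(\mathbb R^d)^{\otimes K}$ has i.i.d. $N(0,1)$ entries.

A *level-$r$ block* is a subtensor obtained by fixing the indices $i_{r+1},\dots,i_K$. It consists of $d$ independent blocks of level $r-1$, its *children*. Level-one blocks are called *patches*. A level-zero block is a single entry, whose value we denote by $Z_0$. A level-$r$ block computes
$$Y_r=\sum_{i=1}^d\theta_r(i)Z_{r-1,i},\qquad Z_r=\phi(Y_r),$$
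where the subscript $i$ means evaluation on the $i$-th child. The target is $f_\theta(X)=Z_K$. We observe $n$ independent pairs $(X,y)$ with $y=f_\theta(X)+\sigma\xi$, where $\xi\sim N(0,1)$ is independent of $X$. The learner knows $\phi$ and $k$.

**Assumption 2.1 (Degeneracy and smoothness).** The function $\phi$ and each of its derivatives are bounded, and
$$\mathbb E\phi(G)^2=1,\qquad \mathbb E[\phi(G)\mathrm{He}_j(G)]=0\quad(0\le j<s),\qquad \mu_s:=\mathbb E[\phi(G)\mathrm{He}_s(G)]\ne0.$$

In particular $\mathbb E\phi'(G)=\mathbb E\phi''(G)=0$. The next condition is needed only for the algorithms.

**Assumption 2.2 (Non-degeneracy of the square).** Both $\beta_1:=\mathbb E(\phi^2)'(G)$ and $\beta_2:=\mathbb E(\phi^2)''(G)$ are nonzero.

For an example, take $\phi(t)\propto e^{t^2/2}\zeta^{(s)}(t)$, where $\zeta\ge0$ is a smooth bump supported in $(1,2)$. Integration by parts gives Assumption 2.1. The numbers $\beta_1=\mathbb E[G\phi(G)^2]$ and $\beta_2=\mathbb E[(G^2-1)\phi(G)^2]$ are both positive. Since $\beta_1\beta_2$ is a polynomial in $\phi$, this also shows that Assumption 2.2 is generic for each $s$.

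**Assumption 2.3 (Incoherence at scale $k$).** Each filter is a unit vector with
$$\|\theta_r\|_0\le k,\qquad \|\theta_r\|_\infty\le\frac{\log d}{\sqrt k},\qquad \Big|\sum_i\theta_r(i)\Big|\le\log d.$$

This holds with high probability for a uniform unit vector on any $k$ coordinates. For $k=d$ it covers the spherical prior of [Bru26].

**Definition 2.4 (Degree).** An estimator with values in a Hilbert space has *degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ samples.

This class contains all polynomials of degree $D$ in the data, even after arbitrary preprocessing of each sample. Failure at polylogarithmic degree is standard evidence of computational hardness [SW22], but it is not a proof against all polynomial-time algorithms.

### 2.2 Main Results

**The recovery threshold.** Set
$$n_*:=\min(k^2,d)^{K-1}\min(k,d^{1-1/s}).$$

**Theorem 2.5 (Recovery threshold, informal).** *Let $\phi$ satisfy Assumptions 2.1 and 2.2.*

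1. *If $n\ge n_*\log^3d$, a polynomial-time algorithm learns the filters and the target with vanishing error, for every teacher satisfying Assumption 2.3.*
2. *There is a prior on such teachers with the following property. If $D\le d^c$ and $n\le n_*/(D\log d)^{2K}$, every estimator of degree at most $D$ has mean squared error at least $1-o(1)$, for each filter and for the target.*

The formal statements are Theorems 3.6 and 5.1. The prior has $e^{O(k\log d)}$ atoms, so least squares by exhaustive search predicts well once $n\gg k\log d$. The obstruction is thus computational.

**Below the threshold.** For $\alpha>1/2$ we can say more. In the range of part 2, the best low-degree error for $\theta_1$ is $1-\Theta(n/d^K)$. Moreover, a statistic of degree two detects that the labels depend on the inputs as soon as $n\gg d^{K-1/2}$ (Corollary 3.3). This is polynomially smaller than $n_*$, so a lower bound for that testing problem cannot identify the threshold.

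## 3 Pooled Moments and Efficient Recovery

Assumptions 2.1–2.3 hold throughout this section. All estimates are uniform over the teacher.

### 3.1 A Pooling Identity

**Lemma 3.1 (Gaussian approximation).** *For every $r$, $|\mathbb Eg(Y_r)-\mathbb Eg(G)|\le\widetilde O(k^{-1/2})\|g\|_{C^3}$ and $\mathbb EY_r=\widetilde O(k^{-1/2})$. The first bound also holds for the sum $Y_r^{-i}$ obtained by deleting the $i$-th term.*

*Proof.* The variable $Y_1$ is standard Gaussian. If the claim holds at level $r-1$, then $\mathbb EZ_{r-1}$ and $\operatorname{Var}Z_{r-1}-1$ are $\widetilde O(k^{-1/2})$. By Assumption 2.3, so are $\mathbb EY_r$ and $\operatorname{Var}Y_r-1$. Lindeberg replacement of the summands by Gaussians costs $C\sum_i|\theta_r(i)|^3\le C\|\theta_r\|_\infty$. Deleting one summand costs $C\|\theta_r\|_\infty$. ∎

For $\mathbf i=(i_{r+1},\dots,i_K)$, let $X_{i,\mathbf i}$ be the level-$(r-1)$ block with indices $(i,\mathbf i)$. Given a function $\psi$ of such a block, define $V_r(\psi)\in\mathbb R^d$ by
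$$V_r(\psi)(i)=\sum_{\mathbf i}\operatorname{Cov}\big(y^2,\psi(X_{i,\mathbf i})\big).\tag{1}$$

**Proposition 3.2 (Pooling identity).** *For $1\le r\le K$, with $\lambda_r:=\beta_1(\beta_2/2)^{K-r}$,*
$$\big\|V_r(\psi)-\lambda_r\operatorname{Cov}(Z_{r-1},\psi)\,\theta_r\big\|\le\widetilde O(k^{-1/2})\|\psi\|_{L^2}.$$

*Proof.* We may take $\mathbb E\psi=0$ and $\|\psi\|_{L^2}=1$. Fix a unit vector $v$, and put $a=\langle v,\theta_r\rangle\mathbb E[Z_{r-1}\psi]$. Define centered functions of blocks by
$$\Psi_r=\sum_iv(i)\psi_i,\qquad \Psi_{l+1}=\sum_i\Psi_{l,i}\quad(l\ge r).$$
Then $\langle v,V_r(\psi)\rangle=\mathbb E[Z_K^2\Psi_K]$.

Write $\approx$ for equality up to $\widetilde O(k^{-1/2})$, uniformly over $v$, $\psi$ and test functions with $\|g\|_{C^L}\le1$. The order $L$ depends only on the level. We claim that
$$\mathbb E[g(Y_r)\Psi_r]\approx a\,\mathbb Eg'(G),\qquad \mathbb E[g(Y_{l+1})\Psi_{l+1}]\approx\tfrac12\mathbb E[Z_l^2\Psi_l]\,\mathbb Eg''(G).\tag{2}$$
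Taking $g=\phi^2$ at each level then gives $\mathbb E[Z_K^2\Psi_K]\approx\lambda_ra$, which proves the proposition.

For the first relation, Taylor's formula in the $i$-th summand gives
$$\mathbb E[g(Y_r)\psi_i]=\theta_r(i)\,\mathbb Eg'(Y_r^{-i})\,\mathbb E[Z_{r-1}\psi]+O(\theta_r(i)^2).$$
Multiply by $v(i)$ and sum, using Lemma 3.1 and $\sum_i|v(i)\theta_r(i)|\le1$.

Now suppose that (2) is known up to level $l$. Then $\mathbb E[h(Y_l)\Psi_l]=O(1)$ for every test function $h$. Also $\mathbb E[Z_l\Psi_l]\approx0$, because $\mathbb E\phi'(G)=\mathbb E\phi''(G)=0$. With $w=\theta_{l+1}$,
$$\begin{aligned}\mathbb E[g(Y_{l+1})\Psi_{l,i}]={}&w(i)\,\mathbb Eg'(Y_{l+1}^{-i})\,\mathbb E[Z_l\Psi_l]\\&+\tfrac12w(i)^2\,\mathbb Eg''(Y_{l+1}^{-i})\,\mathbb E[Z_l^2\Psi_l]+w(i)^3\,\mathbb E[h_i(Y_l)\Psi_l].\end{aligned}$$
Here the remainder
$$h_i(t)=\tfrac12\phi(t)^3\int_0^1(1-z)^2\,\mathbb Eg'''\big(Y_{l+1}^{-i}+zw(i)\phi(t)\big)\,dz$$
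satisfies $\|h_i\|_{C^L}\le C\|g\|_{C^{L+3}}$.

Sum over $i$. Since $\|w\|_1\le\sqrt k$ and $|\sum_iw(i)|\le\log d$, Lemma 3.1 gives $\sum_iw(i)\mathbb Eg'(Y_{l+1}^{-i})=\widetilde O(1)$. The first terms therefore sum to $\widetilde O(k^{-1/2})$, and so do the third. The second terms give (2), because $\sum_iw(i)^2=1$. ∎

### 3.2 Detection and a Weak Estimate

We write $\widehat{\mathbb E}$ for an average over a fresh batch containing a fixed fraction of the $n$ samples. Let
$$U=\lambda_1^{-1}\,\widehat{\mathbb E}\Big[y^2\sum_{\text{patches }x}x\Big]\in\mathbb R^d.$$
The sum of all patches has law $N(0,d^{K-1}I)$, and $\mathbb E[y^4\mid X]\le C$. Together with Proposition 3.2 for $r=1$, this gives
$$\|\mathbb EU-\theta_1\|=o(1),\qquad \operatorname{Cov}(U)\preceq C\frac{d^{K-1}}n\,I.\tag{3}$$

**Corollary 3.3 (Detection and weak estimation).** *If $n\gg d^{K-1/2}$, thresholding a statistic of degree two distinguishes the model from the product of its input and label marginals, with vanishing error. If $n\le d^K$, an estimator of degree one achieves $\mathbb E\|\hat\theta_1-\theta_1\|^2\le1-cn/d^K$.*

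*Proof.* Let $U'$ be an independent copy of $U$. The statistic $\langle U,U'\rangle$ has mean $1+o(1)$ under the model and mean zero under the product law. Its variance is $O(d^{2K-1}/n^2+d^{K-1}/n)$ under both. For the second claim, (3) gives $\mathbb E\|\eta U-\theta_1\|^2\le1-\eta+C\eta^2d^K/n$ for $\eta>0$. Take $\eta=n/(2Cd^K)$. ∎

### 3.3 Thresholding and Amplification

There are two ways to obtain an accurate estimate. The first uses sparsity.

**Lemma 3.4 (Thresholded pooling).** *Let $n\ge k$. Suppose that $|\psi|\le\|\phi\|_\infty$, or that $r=1$ and $\psi(t)=t$. From one batch we can compute $\widehat V_r(\psi)$ such that, with probability $1-o(1)$,*
$$\|\widehat V_r(\psi)-V_r(\psi)\|\le2\log d\,\sqrt{k\min(k^2,d)^{K-r}/n}.$$

*Proof.* For each sample, simulate an independent Gaussian tensor $X'$. The average $\widehat{\mathbb E}[y^2(\psi(X_{i,\mathbf i})-\psi(X'_{i,\mathbf i}))]$ is unbiased for the corresponding covariance in (1). Put $\tau=\log d/\sqrt n$.

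- If $k^2\le d$, set to zero the averages of modulus at most $\tau$, and then sum over $\mathbf i$.
- If $k^2>d$, sum over $\mathbf i$ first, and then set to zero the sums of modulus at most $d^{(K-r)/2}\tau$.

In the second case, normalize the sums by $d^{(K-r)/2}$. In both cases we are then averaging products of a subexponential and a subgaussian variable with bounded norms. Truncation at $\log^3d$ and Bernstein's inequality show that every thresholded quantity is within its threshold of its mean, except with probability $e^{-c\log^2d}$.

On this event, quantities with mean zero are set to zero, and the others have error at most twice the threshold. A covariance in (1) vanishes unless $\theta_r(i)\prod_{l>r}\theta_l(i_l)\ne0$. The error vector thus has at most $k$ nonzero entries, each of modulus at most $2\tau\min(k,\sqrt d)^{K-r}$. ∎

The second way feeds $U$ into the $s$-th chaos. It does not use sparsity.

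**Lemma 3.5 (Amplification).** *From $n=\lceil d^{K-1/s}\log^3d\rceil$ samples, using three batches, we can compute $\hat\theta_1$ with $\|\hat\theta_1-\theta_1\|\to0$ in probability.*

*Proof.* Let $u=U/\|U\|$. By (3), $\langle U,\theta_1\rangle\to1$ in probability and $\|U\|^2=O_P(d^K/n)$. Hence
$$\langle u,\theta_1\rangle^{-2}=O_P(d^K/n).\tag{4}$$
Condition on $u$. Contracting the $s$-th Hermite tensor of a patch $x$ with $s-1$ copies of $u$ gives
$$h_u(x)=\mathrm{He}_{s-1}(\langle u,x\rangle)\,(x-\langle u,x\rangle u)+\mathrm{He}_s(\langle u,x\rangle)\,u.$$
This vector is centered, has covariance at most $s!\,I$, and satisfies
$$\mathbb E[h_u(x)\mid\langle\theta_1,x\rangle]=\langle u,\theta_1\rangle^{s-1}\mathrm{He}_s(\langle\theta_1,x\rangle)\,\theta_1.$$

Let $B(X)$ be the $d\times d$ matrix whose $i$-th column is the sum of $h_u(x)$ over the patches with $i_2=i$. Put $M=\widehat{\mathbb E}[y^2B(X)]$. The label depends on a patch only through $\langle\theta_1,x\rangle$. Proposition 3.2, with $r=2$ and $\psi=\mathrm{He}_s(\langle\theta_1,\cdot\rangle)$, therefore gives
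$$\mathbb EM=\langle u,\theta_1\rangle^{s-1}\,\theta_1\big(\lambda_2\mu_s\theta_2+o(1)\big)^\top.\tag{5}$$

To bound the noise we use [Tro16]: independent centered $d\times d$ matrices $S_\ell$ satisfy
$$\mathbb E\Big\|\sum_\ell S_\ell\Big\|_{\rm op}\le C\sqrt{v\log d}+C\log d\,\big(\mathbb E\max_\ell\|S_\ell\|_{\rm op}^2\big)^{1/2},$$
where $v=\max\big(\|\sum_\ell\mathbb ES_\ell S_\ell^\top\|_{\rm op},\|\sum_\ell\mathbb ES_\ell^\top S_\ell\|_{\rm op}\big)$.

Apply this to centered copies of $y^2B$. The columns of $B$ are independent and centered, with covariance at most $s!\,d^{K-2}I$. Since $\mathbb E[y^4\mid X]\le C$, we get $v\le Cnd^{K-1}$. Hypercontractivity gives $\mathbb E\|y^2B\|_F^8\le Cd^{4K}$. Hence
$$\mathbb E\|M-\mathbb EM\|_{\rm op}\le C\sqrt{d^{K-1}\log d/n}+Cn^{-7/8}d^{K/2}\log d.$$
The first term dominates, because $n\ge d^{5/3}$. By (4) and (5), the squared ratio of noise to signal is
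$$O_P\Big(\frac{\log d}{d}\Big(\frac{d^K}n\Big)^s\Big)=o_P(1).$$
By Wedin's theorem, the top left singular vector of $M$ converges to $\theta_1$ up to sign. Orient it to have positive inner product with a fresh copy of $U$. By (3), this sign is correct with probability $1-o(1)$. ∎

### 3.4 Recovery of All Layers

**Theorem 3.6 (Efficient recovery).** *Under Assumptions 2.1–2.3, let $n\ge n_*\log^3d$. Using $O(nd^K)$ operations and at most one $d\times d$ singular value decomposition, we can compute $\hat\theta$ such that*
$$\max_r\|\hat\theta_r-\theta_r\|\to0\quad\text{and}\quad\|f_{\hat\theta}-f_\theta\|_{L^2}\to0\quad\text{in probability}.$$

*Proof.* Keep $\lceil n_*\log^3d\rceil$ samples and split them into $K+2$ batches. If $k\le d^{1-1/s}$, take $\hat\theta_1=\lambda_1^{-1}\widehat V_1(\mathrm{id})$, which is consistent by Proposition 3.2 and Lemma 3.4. Otherwise $n_*=d^{K-1/s}$, and we use Lemma 3.5.

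Let $\hat Y_r,\hat Z_r$ be the features computed with the estimated filters. Since $\phi$ is Lipschitz, $\|\hat Z_1-Z_1\|_{L^2}\to0$. Suppose that $\|\hat Z_{r-1}-Z_{r-1}\|_{L^2}\to0$, so that $\operatorname{Cov}(Z_{r-1},\hat Z_{r-1})\to1$. Define $\hat\theta_r$ as the orthogonal projection of $\lambda_r^{-1}\widehat V_r(\hat Z_{r-1})$ onto the vectors with zero sum.

For $r\ge2$ we have $k\min(k^2,d)^{K-r}\le n_*$. The projection moves $\theta_r$ by at most $\log d/\sqrt d$. Thus $\|\hat\theta_r-\theta_r\|\to0$, by Proposition 3.2 and Lemma 3.4. The zero-sum condition makes $\hat Y_r$ centered, and independence of the children gives
$$\|\hat Y_r-Y_r\|_{L^2}\le C\|\hat\theta_r-\theta_r\|+\|\hat Z_{r-1}-Z_{r-1}\|_{L^2}+|\mathbb EY_r|\to0.$$
Applying $\phi$ closes the induction. ∎

## 4 Dependence between Two Teachers

We now show that pooling is essentially the only way in which information crosses the upper layers. In this section and the next, $\phi$ need only satisfy Assumption 2.1.

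### 4.1 The Cell Prior

Let $b=\lfloor k/8\rfloor$, and let $q$ be the largest power of two with $bq\le d$. Then $q\ge8$ and $q\asymp d/k$. In each layer, reserve $b$ disjoint *cells* of $q$ coordinates. Identify each cell with $A=\mathbb F_2^{\log_2q}$, and fix a nonzero element $\iota\in A$.

For $\omega\in\Omega:=A^{K\times b}$, define the teacher $\theta(\omega)$ as follows. In cell $j$, its $r$-th filter equals $(2b)^{-1/2}$ at position $\omega_{r,j}$ and $-(2b)^{-1/2}$ at position $\omega_{r,j}+\iota$. All other entries vanish. These teachers satisfy Assumption 2.3. The *cell prior* takes $\omega$ uniform on $\Omega$.

Run two teachers $\theta(\omega)$ and $\theta'=\theta(\omega')$ on the same input. Let $N_r^+$ and $N_r^-$ count the cells of layer $r$ in which $\omega+\omega'$ equals $0$ and $\iota$ respectively. The overlap and the support overlap are
$$m_r=\frac{N_r^+-N_r^-}b=\langle\theta_r,\theta_r'\rangle,\qquad \bar m_r=\frac{N_r^++N_r^-}b\ge|m_r|.$$
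They determine the multiset of pairs $(\theta_r(i),\theta_r'(i))$. Taken over all layers, they therefore determine the joint law of the two outputs. The law of a single output does not depend on $\omega$.

Each $Y_r$ is now a normalized sum of $b$ i.i.d. symmetric variables. The third-order terms in Lindeberg's argument vanish, and the induction of Lemma 3.1 gives
$$|\mathbb Eg(Y_r)-\mathbb Eg(G)|\le Ck^{-1}\|g\|_{C^4}.\tag{6}$$

### 4.2 Propagation through One Layer

For a pair $(Z,Z')$, let $\tilde Z'$ be a copy of $Z'$ independent of $Z$, and put
$$\operatorname{dep}_L(Z,Z')=\sup_{\|F\|_{C^L}\le1}\big|\mathbb EF(Z,Z')-\mathbb EF(Z,\tilde Z')\big|.$$
For bounded variables, a cutoff lets us apply this bound to any fixed smooth $F$, up to a constant.

The next lemma says that the covariance of the activations is much smaller than their overall dependence.

**Lemma 4.1 (One-layer estimate).** *Let $r\ge2$ and $3\le L\le 6K$. Put $\Gamma=\operatorname{dep}_L(Z_{r-1},Z'_{r-1})$ and*
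$$e_r=|m_r\operatorname{Cov}(Z_{r-1},Z'_{r-1})|+\bar m_r\Gamma/k.$$
*Then*
$$\operatorname{dep}_{L+6}(Z_r,Z_r')\le Ce_r,\qquad|\operatorname{Cov}(Z_r,Z_r')|\le Ce_r\,(e_r+1/k).$$

*Proof.* The filters sum to zero, so we may center $Z_{r-1}$ and $Z'_{r-1}$ without changing $W=(Y_r,Y_r')$. Let $\nu_1$ be the joint law of the centered pair and $\nu_0$ the product of its marginals. Put $\Delta=\nu_1-\nu_0$ and $\nu_t=\nu_0+t\Delta$ for $t\in[0,1]$.

Let $\mathbb E_t$ denote expectation when the $d$ pairs of child activations are i.i.d. with law $\nu_t$. The marginals of $W$ do not depend on $t$, and they are independent at $t=0$.

Write $w_i=(\theta_r(i),\theta_r'(i))$, and let $W^{-i}$ omit the $i$-th summand. For $\|F\|_{C^{L+6}}\le1$,
$$\frac{d}{dt}\mathbb E_tF(W)=\sum_i\int\mathbb E_tF(W^{-i}+w_i\odot z)\,\Delta(dz),$$
where $\odot$ is the coordinatewise product. The measure $\Delta$ annihilates functions of a single coordinate of $z$. So only the $2b\bar m_r$ indices in the common support contribute.

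Let $\mathcal P=\{p\in\mathbb N^2:p_1,p_2\ge1,\ |p|\le5\}$. Expand the integrand to degree five in $z$. The remainder has $C^L$ norm $O(k^{-3})$ on bounded sets, so the $i$-th term equals
$$\sum_{p\in\mathcal P}\frac{w_i^p}{p!}\,\Delta(z^p)\,\mathbb E_t\partial^pF(W^{-i})+O(\Gamma k^{-3}),\qquad|\Delta(z^p)|\le C\Gamma.\tag{7}$$

We next remove the dependence of these expectations on $i$. For $\|H\|_{C^4}\le1$,
$$\mathbb E_tH(W^{-i})=\mathbb E_tH(W)-\sum_{|p'|\in\{2,3\}}\frac{w_i^{p'}}{p'!}\,\nu_t(z^{p'})\,\mathbb E_t\partial^{p'}H(W)+O(k^{-2}).$$
To see this, expand $H(W)$ around $W^{-i}$. The linear term vanishes because $\nu_t$ is centered. Then replace $W^{-i}$ by $W$ in the quadratic and cubic terms. This changes the expectations in them by $O(k^{-1})$ and $O(k^{-1/2})$ respectively.

Substitute into (7), and absorb the monomials in $w_i$ of degree at least six into the error. Summing over $i$ gives
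$$\frac d{dt}\mathbb E_tF(W)=\sum_{p\in\mathcal P}c_p(t)\Big(\sum_iw_i^p\Big)\mathbb E_t\partial^pF(W)+O(\bar m_r\Gamma k^{-2}),$$
where $c_{(1,1)}(t)=\operatorname{Cov}(Z_{r-1},Z'_{r-1})$ and $|c_p(t)|\le C\Gamma$.

The vectors $w_i$ come in opposite pairs, so $\sum_iw_i^p=0$ when $|p|$ is odd. This sum equals $m_r$ for $p=(1,1)$, and is $O(\bar m_r/k)$ for $|p|=4$. Hence
$$\Big|\frac d{dt}\mathbb E_tF(W)\Big|\le Ce_r\Big(\frac1k+\max_{p\in\mathcal P}|\mathbb E_t\partial^pF(W)|\Big).\tag{8}$$
In particular $|\mathbb E_tF(W)-\mathbb E_0F(W)|\le Ce_r$ for all $t$. Composing with $\phi$ proves the first claim.

Now take $F=\phi\otimes\phi$, and apply the last bound to $\partial^pF$:
$$|\mathbb E_t\partial^pF(W)|\le\big|\mathbb E\phi^{(p_1)}(Y_r)\,\mathbb E\phi^{(p_2)}(Y_r')\big|+Ce_r.$$
Every $p\in\mathcal P$ has a coordinate equal to $1$ or $2$. By (6) and $\mathbb E\phi'(G)=\mathbb E\phi''(G)=0$, the product is $O(1/k)$. Integrating (8) proves the second claim. ∎

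**Proposition 4.2 (Dependence of the outputs).** *Let $0<\rho\le1$ and $\bar\rho=\rho+1/q$, and assume $\rho^s\le9\bar\rho/k$. If $|m_r|\le2\rho$ and $\bar m_r\le4\bar\rho$ for all $r$, then*
$$\operatorname{dep}_{6K}\big(f_\theta(X),f_{\theta'}(X)\big)\le C\rho\,(\bar\rho/k)^{K-1}.$$

*Proof.* The pair $(Y_1,Y_1')$ is Gaussian with correlation $m_1$. Gaussian interpolation gives $\operatorname{dep}_6(Z_1,Z_1')\le C|m_1|$, and the Hermite expansion gives $|\operatorname{Cov}(Z_1,Z_1')|\le|m_1|^s$. We use Lemma 4.1 with $L=6(r-1)$. First,
$$e_2\le C(\rho^{s+1}+\rho\bar\rho/k)\le C\rho\bar\rho/k.$$
Whenever $e_r\le C/k$, the lemma gives $|\operatorname{Cov}(Z_r,Z_r')|\le Ce_r/k$. Since $|m_{r+1}|\le\bar m_{r+1}$, it follows that $e_{r+1}\le C\bar\rho\,e_r/k$. Induction on $r$ finishes the proof. ∎

## 5 The Low-Degree Lower Bound

### 5.1 Setup and Main Result

**Theorem 5.1 (Low-degree lower bound).** *Under Assumption 2.1, there are $c,C>0$ such that the following holds for large $d$. Draw the teacher from the cell prior, and let*
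$$1\le D\le d^c,\qquad 1\le n\le n_*/(D\log d)^{2K}.$$
*Then all estimators $\hat\theta_r$ and $\hat f$ of degree at most $D$ satisfy*
$$\mathbb E\|\hat\theta_r-\theta_r\|^2\ge1-d^{-c},\qquad\mathbb E\|\hat f-f_\theta\|_{L^2}^2\ge1-C/k.$$
*If $\alpha>1/2$, then also $\mathbb E\|\hat\theta_r-\theta_r\|^2\ge1-Cn/d^K$.*

**Roadmap.** We expand the law of one sample in the characters of $\Omega$, and use Proposition 4.2 to control a weighted sum of the coefficients. We then bound the correlation of any estimator by a sum of squared cumulants. A counting argument shows that the weighted sum controls all of these.

The proof works at the overlap scale
$$\rho=\begin{cases}(D\log d)^2/k,&\alpha\le1/2,\\ \min(k/d,\,d^{-1/s}),&\alpha>1/2.\end{cases}$$
Put
$$\bar\rho=\rho+1/q,\qquad\Lambda=b\rho^2/\bar\rho,\qquad\delta=n(\bar\rho/k)^K/\rho.$$

- If $\alpha\le1/2$, then $\bar\rho\asymp\rho$, $\Lambda\asymp(D\log d)^2$ and $\delta\asymp(D\log d)^{2K-2}n/n_*$. Also $\rho^2\le1/k$ when $c$ is small.
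- If $\alpha>1/2$, then $\bar\rho\asymp k/d$ and $\delta\asymp n/n_*$. Here $\Lambda\asymp d\rho^2$ is a positive power of $d$, and $\rho^s\le1/d\le9/(qk)$.

In both cases $\rho$ is at most a negative power of $d$, and
$$\rho^s\le9\bar\rho/k,\qquad\Lambda\ge c(D\log d)^2,\qquad D^2\delta\le C/\log^2d.\tag{9}$$

### 5.2 Fourier Expansion of One Sample

Let $P_\omega$ be the law of $(X,y)$ under $\theta(\omega)$. Let $P_\varnothing$ be the product of its marginals, which does not depend on $\omega$. Let $\gamma_\sigma$ be the noise density, and set $\gamma_*(y)=\gamma_\sigma(|y|+\|\phi\|_\infty)$. Define the finite measure $Q$ as the product of the law of $X$ and $\gamma_*(y)\,dy$. Then
$$Q\le P_\omega\quad\text{and}\quad dP_\omega/dQ\in L^2(Q)\qquad\text{for every }\omega.\tag{10}$$

The inner product of $d(P_\omega-P_\varnothing)/dQ$ and $d(P_{\omega'}-P_\varnothing)/dQ$ in $L^2(Q)$ is
$$\mathcal C(\omega+\omega')=\int\frac{\operatorname{Cov}\big(\gamma_\sigma(y-f_\theta(X)),\,\gamma_\sigma(y-f_{\theta'}(X))\big)}{\gamma_*(y)}\,dy.$$
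It depends only on the overlaps, which justifies the notation. The function $(z,z')\mapsto\int\gamma_\sigma(y-z)\gamma_\sigma(y-z')/\gamma_*(y)\,dy$ is smooth, so
$$|\mathcal C(\omega+\omega')|\le C\operatorname{dep}_{6K}(f_\theta,f_{\theta'})\le C.\tag{11}$$

A character $\chi:\Omega\to\{\pm1\}$ assigns to each of the $Kb$ cells a character of $A$, which we call its *label*. The *support* of $\chi$ is the set of cells with a nontrivial label, and $|\chi|$ is the size of the support. Write
$$P_\omega=\sum_\chi\chi(\omega)\,\pi_\chi,\qquad\mathcal C=\sum_\chi a_\chi\,\chi.$$
Since $\mathcal C(\omega+\omega')$ is a Gram kernel, all $a_\chi$ are nonnegative. For $\chi\ne1$, the signed measure $\pi_\chi$ has mass zero. By translation invariance of the kernel, the densities $d\pi_\chi/dQ$ with $\chi\ne1$ are orthogonal in $L^2(Q)$, with squared norms $a_\chi$.

**Lemma 5.2 (Fourier weights).** *We have $\sum_\chi a_\chi\le C$ and $n\sum_\chi a_\chi\rho^{|\chi|}\le C\delta\Lambda$.*

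*Proof.* The first sum is $\mathcal C(0)$. For the second, let the coordinates of $\omega$ be independent, each set to $0$ with probability $\rho$ and drawn uniformly otherwise. Then $\mathbb E\chi(\omega)=\rho^{|\chi|}$, so $\sum_\chi a_\chi\rho^{|\chi|}=\mathbb E\,\mathcal C(\omega)$.

Consider the overlaps of $\theta(\omega)$ with $\theta(0)$. The variable $bm_r$ is a sum of $b$ i.i.d. variables in $\{0,\pm1\}$, with mean $\rho$ and second moment at most $2\bar\rho$. The variable $b\bar m_r$ is the sum of their squares. By Bernstein's inequality, the hypotheses of Proposition 4.2 fail with probability at most $Ce^{-c\Lambda}$. By (9), this is smaller than any power of $d$. Hence
$$\mathbb E\operatorname{dep}_{6K}(f_{\theta(\omega)},f_{\theta(0)})\le C\rho(\bar\rho/k)^{K-1}.\tag{12}$$
The right side is at most $C\delta\Lambda/n$, and (11) concludes. ∎

### 5.3 A Cumulant Bound for Independent Samples

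Let $\operatorname{Corr}(\chi_0)$ be the supremum of $\mathbb E[\chi_0(\omega)F]$ over real statistics $F$ of degree at most $D$ with $\mathbb EF^2\le1$.

**Lemma 5.3 (Cumulant bound).** *For $\chi_0\ne1$,*
$$\operatorname{Corr}(\chi_0)^2\le\sum_{j=1}^D\frac{n^j}{j!}\sum_{\chi_1,\dots,\chi_j\ne1}\operatorname{cum}(\chi_0,\chi_1,\dots,\chi_j)^2\prod_{i=1}^ja_{\chi_i},\tag{13}$$
*where the joint cumulants are taken under the uniform law on $\Omega$.*

*Proof.* Averaging over permutations, we may assume that $F$ is symmetric in the samples. We discard the characters $\chi\neq1$ with $a_\chi=0$, for which $\pi_\chi=0$. Define
$$\Phi(t)=\int F\,d\Big(\pi_1+\sum_{\chi\ne1}t_\chi\pi_\chi\Big)^{\otimes n}.$$
The integral exists by (10) and Cauchy–Schwarz. The measure in parentheses has mass one, so $\Phi$ is a polynomial of degree at most $D$. At the point $t(\omega)=(\chi(\omega))_\chi$ it equals $\mathbb E[F\mid\omega]$.

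Fix $\omega$, and let $F_j$ be the symmetric kernel of order $j$ in the Hoeffding decomposition of $F$ under $P_\omega^{\otimes n}$. It integrates to zero against $P_\omega$ in each variable, and every $\pi_\chi$ with $\chi\ne1$ has mass zero. Therefore
$$\partial_{\chi_1}\cdots\partial_{\chi_j}\Phi(t(\omega))=j!\binom nj\int F_j\,d\pi_{\chi_1}\cdots d\pi_{\chi_j}.$$
Using $P_\omega\ge Q$ and then Bessel's inequality in $L^2(Q^{\otimes j})$, we get
$$\mathbb E[F^2\mid\omega]\ge\sum_{j\ge1}\binom nj\|F_j\|_{L^2(Q^{\otimes j})}^2\ge\sum_{j=1}^D\frac1{j!\,n^j}\sum_{\chi_1,\dots,\chi_j}\frac{\big(\partial_{\chi_1}\cdots\partial_{\chi_j}\Phi(t(\omega))\big)^2}{a_{\chi_1}\cdots a_{\chi_j}}.\tag{14}$$

On the other hand, every polynomial $\Phi$ satisfies the classical cumulant expansion
$$\mathbb E[\chi_0\Phi(t(\omega))]=\sum_{j\ge1}\frac1{j!}\sum_{\chi_1,\dots,\chi_j}\operatorname{cum}(\chi_0,\dots,\chi_j)\,\mathbb E\,\partial_{\chi_1}\cdots\partial_{\chi_j}\Phi(t(\omega)).$$
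Indeed, for $\Phi(t)=e^{\langle z,t\rangle}$ with $z$ small, this is the Taylor series of $\mathbb E[\chi_0e^{\langle z,t(\omega)\rangle}]/\mathbb Ee^{\langle z,t(\omega)\rangle}$. Comparing coefficients in $z$ gives the identity for monomials. Cauchy–Schwarz, Jensen's inequality and (14) now yield (13). ∎

### 5.4 Counting Connected Configurations

Call $(\chi_0,\dots,\chi_j)$ *admissible* if the product of the characters is trivial and their supports form a connected hypergraph. Otherwise the cumulant vanishes. If the product is nontrivial, some translation of $\omega$ changes the sign of the cumulant. If the supports are disconnected, the characters split into two independent groups. In all cases, the moment–cumulant formula gives
$$|\operatorname{cum}(\chi_0,\dots,\chi_j)|\le(j+1)^j.\tag{15}$$

Call a nontrivial label *odd* or *even* according as its value at $\iota$ is $-1$ or $1$. There are at least $q/4\ge2$ labels of each kind. The *type* of a character records its numbers of odd and even labels in each layer.

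Consider the automorphisms of $\Omega$ that permute cells within layers and apply, in each cell, a linear bijection of $A$ fixing $\iota$. They preserve $\mathcal C$ and admissibility, and they act transitively on the characters of each type. In particular, $a_\chi$ depends only on the type of $\chi$.

**Lemma 5.4 (Probability of admissibility).** *Let $1\le j\le D$. Let $\chi_0,\dots,\chi_j$ be independent and uniform within prescribed nontrivial types, and put $T=\sum_{i=0}^j|\chi_i|$. Then*
$$\mathbb P(\text{admissible})\le2\rho^T(64j/\Lambda)^j+2^{-\Lambda/(800D)}.$$

*Proof.* Suppose first that $T>\Lambda/400$. Then some $\chi_i$ has size at least $\Lambda/(800D)$. Its type contains at least $2^{|\chi_i|}$ characters. Given the other characters, at most one of these makes the product trivial.

Now let $T\le\Lambda/400$, so that $T\le b/2$. Draw the $T$ cells of the supports one at a time, and let $R$ count the draws that hit a cell already used. Each draw does so with conditional probability at most $T/(b-T)\le2T/b$. A given value of $R$ therefore has probability at most $2^T(2T/b)^R$.

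Given these draws, the labels are independent and uniform within their kinds. They cancel in all $T-R$ occupied cells with probability at most $(4/q)^{T-R}$.

Admissibility imposes two constraints on $R$. Every occupied cell is used at least twice, so $T\le2R$. The incidence graph between the $j+1$ characters and the $T-R$ cells is connected and has $T$ edges, so $R\ge j$. For such $R$,
$$\rho^{-T}\,2^T\Big(\frac{2T}b\Big)^R\Big(\frac4q\Big)^{T-R}\le\Big(\frac{16R}{b\rho}\Big)^R\Big(\frac{4\bar\rho}\rho\Big)^{T-R}\le\Big(\frac{64R}\Lambda\Big)^R.$$
For $j\le R<T$, the ratio of consecutive bounds is at most $64eT/\Lambda<1/2$. Summing over $R$ proves the lemma. ∎

### 5.5 Proof of Theorem 5.1

Fix $\chi_0\ne1$. In (13), keep only the admissible tuples and apply (15). The resulting sum depends only on the type of $\chi_0$, so we may average $\chi_0$ over its type. Grouping $\chi_1,\dots,\chi_j$ by type as well, Lemma 5.4 gives
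$$\operatorname{Corr}(\chi_0)^2\le\sum_{j=1}^D\frac{(j+1)^{2j}}{j!}\bigg[2\rho^{|\chi_0|}\Big(\frac{64jn}\Lambda\sum_\chi a_\chi\rho^{|\chi|}\Big)^j+2^{-\Lambda/(800D)}\Big(n\sum_\chi a_\chi\Big)^j\bigg].$$

By Lemma 5.2, the first terms sum to at most $\rho^{|\chi_0|}\sum_{j\le D}(Cj^2\delta)^j$. This is at most $C\delta\rho^{|\chi_0|}$, because $D^2\delta\to0$. The second terms sum to at most $e^{CD\log d}\,2^{-\Lambda/(800D)}$. By (9),
$$\operatorname{Corr}(\chi_0)^2\le C\delta\rho^{|\chi_0|}+e^{-c\log^2d}.\tag{16}$$

Let $h(\omega)=\sum_\chi\chi(\omega)h_\chi$ be either the filter $\theta_r\in\mathbb R^d$ or the target $f_\theta\in L^2$. In both cases $\langle h(\omega),h(\omega')\rangle$ depends only on $\omega+\omega'$, so the vectors $h_\chi$ are orthogonal. Put
$$S=\sum_\chi\|h_\chi\|^2\operatorname{Corr}(\chi)^2,\qquad\text{where }\operatorname{Corr}(1)=1.$$
If $\hat h$ has degree at most $D$, so does each of its coordinates. Cauchy–Schwarz and Bessel's inequality give $\mathbb E\langle\hat h,h\rangle\le(S\,\mathbb E\|\hat h\|^2)^{1/2}$. Hence
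$$\mathbb E\|\hat h-h\|^2\ge\mathbb E\|h\|^2-S.$$

For a filter, only characters of size one occur, so $S\le C\delta\rho+e^{-c\log^2d}$. This is at most $d^{-c}$. When $\alpha>1/2$ it is also $O(n/d^K)$, because $\delta\rho=n(\bar\rho/k)^K$.

For the target, (16) gives $S\le\sum_\chi\|h_\chi\|^2\rho^{|\chi|}+Ce^{-c\log^2d}$. The sum equals $\mathbb E\langle f_{\theta(\omega)},f_{\theta(0)}\rangle$, with $\omega$ distributed as in the proof of Lemma 5.2. By (12), it is at most $(\mathbb Ef_\theta)^2+C/k$. Finally, (6) gives $\mathbb Ef_\theta=O(1/k)$ and $\mathbb Ef_\theta^2=1+O(1/k)$. ∎

## 6 Conclusions and Future Directions

For generic activations of information exponent at least three, each additional layer of the MSIM multiplies the recovery threshold by $\min(k^2,d)$. The value of the information exponent enters only once, through the amplification of a weak estimate of the first filter. For delocalized filters this gives the exponent $K-1/s$, and a gap of at least $d^{1/2-1/s}$, up to logarithms, between detection and recovery.

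Several cases remain. Our lower bound is proved for the cell prior, which makes it sharp in the worst case over Assumption 2.3. We have not proved it for the uniform spherical prior. The proof also uses a bounded activation and positive label noise, notably in (10). We do not treat $s=2$, where the covariance bound of Lemma 4.1 fails. When Assumption 2.2 fails, Theorem 5.1 still holds but need not be sharp, and we expect higher powers of $\phi$ to determine the exponent. Finally, it would be interesting to know whether a gradient method can reach $n_*$.
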